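# Joint Covariance Estimation under Unequal Noise Variances: Connectivity and Cover Times

Claude

*Autonomous unpublished manuscript*

We observe $K\ge2$ groups of independent Gaussian vectors

$$Y_i\sim\mathcal N_p(0,S_k),\qquad S_k=\Sigma_0+\Sigma_k+D,\qquad i\in V_k,\ k\in[K],$$

where $\{V_k\}$ is a known partition of $[n]$. The shared component $\Sigma_0=U_0\Lambda_0U_0^T$ and the group-specific components $\Sigma_k=U_k\Lambda_kU_k^T$ are positive semidefinite, with ranks $r_0,r_k\ge1$ and $U_0^TU_k=0$. The noise matrix $D\succ0$ is diagonal and unknown.

Hu (2023) proposed this model and suggested running HeteroPCA within each group. That route needs incoherent loadings, because a single covariance matrix cannot separate a spike on two coordinates from the noise. We ask a different question. **Can the group-specific components be used to measure $D$, so that $U_0$ needs no assumption on its rank or coherence, and how many samples does this take?**

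The answer depends on a graph. Let $\mathcal W$ be the span of the columns of $U_1,\dots,U_K$, with dimension $d$ and orthogonal projection $P$. Let $\mathcal G(P)$ be the graph on $[p]$ with edge weights $P_{ij}^2$, loops included.

1. All components are identifiable whenever $\mathcal G(P)$ is connected (Section 1).
2. Suppose that $K$ is fixed, the groups have equal size, the $S_k$ are bounded, the signals are bounded below, and $2\le d\le p/2$. On an enlargement of Hu's parameter space, for every connected graph and all $n$ above an explicit threshold, the minimax rate for the decomposition is $\sqrt{(p+t_{\rm cov}/d)/n}$. Here $t_{\rm cov}$ is the cover time of the random walk on $\mathcal G(P)$ (Sections 2 and 3).
3. Under the same assumptions, let $\mathcal W$ be uniformly random, with $p$ large and $d\le p/4$. With probability close to one, the minimax rate for $U_0$ on Hu's own space, with unrestricted ranks, is $\sqrt{p^{1+2/d}/n}\wedge1$ for all $n$ (Section 4).

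We write $C(\cdot)$ for the column space, $\lambda_r(\cdot)$ for the $r$-th largest eigenvalue, $\|\cdot\|$ for the operator norm, and $A^+$ for the pseudoinverse. The vector $\operatorname{diag}(A)$ is the diagonal of $A$, the matrix $\operatorname{Diag}(x)$ has diagonal $x$, and $\operatorname{osc}(x)=\max_ix_i-\min_ix_i$. Put $Q=I-P$. The leverages $\ell_i=P_{ii}=\sum_jP_{ij}^2$ have order statistics $\ell_{(1)}\le\dots\le\ell_{(p)}$. The Laplacian of $\mathcal G(P)$ is given by $(Lx)_i=\sum_jP_{ij}^2(x_i-x_j)$. Direct multiplication shows that, for every orthogonal projection $P$,

$$Lx=\operatorname{diag}(Q\operatorname{Diag}(x)P),\qquad x^TLx=\|Q\operatorname{Diag}(x)P\|_F^2.\tag{1}$$

## 1 Identifiability

Let $\bar S$ and $\bar\Sigma$ be the averages of $S_k$ and $\Sigma_k$ over $k\in[K]$, and let

$$\Delta=[S_1-\bar S,\dots,S_K-\bar S]=[\Sigma_1-\bar\Sigma,\dots,\Sigma_K-\bar\Sigma].$$

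Among the parameters $(\Sigma_0,\Sigma_k,D)$ of the model, with all ranks allowed, define

$$\mathcal P=\Big\{\bigcap_kC(U_k)=\{0\}\Big\},\qquad \mathcal Q=\Big\{C(\Delta)=\mathcal W,\ \min_k\lambda_p(\Sigma_0+\Sigma_k)=0\Big\}.$$

The space $\mathcal P$ uses Hu's intersection condition. The space $\mathcal Q$ also treats a direction as group-specific when all groups load on it but with different variances.

**Theorem 1.1** (Identifiability)**.** *We have $\mathcal P\subset\mathcal Q$, and the following hold.*

*(a) If $\mathcal G(P)$ is connected, every parameter in $\mathcal Q$ with projection $P$ is the only member of $\mathcal Q$ with its covariance matrices $S_1,\dots,S_K$.*

*(b) If $\mathcal G(P)$ is disconnected and $1\le d\le p-2$, two distinct members of $\mathcal Q$ with projection $P$ have the same covariance matrices.*

*Proof of Theorem 1.1.* Take a parameter in $\mathcal P$ and a vector $v\perp C(\Delta)$. Then $\Sigma_kv$ does not depend on $k$, so it lies in every $C(U_k)$ and is zero. Hence $v\perp\mathcal W$, which gives $C(\Delta)=\mathcal W$. Also, some $C(U_k)$ is a proper subspace of $\mathcal W$, and $\Sigma_0+\Sigma_k$ vanishes on $\mathcal W\cap C(U_k)^\perp$. Thus $\mathcal P\subset\mathcal Q$.

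For (a), two members of $\mathcal Q$ with the same $S_k$ have the same $\Delta$, and hence the same $P$. Orthogonality gives

$$QS_kP=QDP.$$

Their noise matrices therefore satisfy $Q(D-D')P=0$. By (1) and connectivity, $D-D'$ is a multiple of $I$. The multiple is zero because $\min_k\lambda_p(S_k-D)=\min_k\lambda_p(S_k-D')=0$. The remaining components are $\Sigma_0=Q(S_k-D)Q$ and $\Sigma_k=P(S_k-D)P$.

For (b), we build a family that is used again in Section 3. Fix a unit vector $v\in\mathcal W^\perp$. Set $\Omega=2Q-vv^T$, $a_1=2$, and $a_k=1$ for $k\ge2$. Given $\eta\in\mathbb R^p$, let $E=\operatorname{Diag}(\eta)$, and let $c_\eta$ be the smallest eigenvalue of $Q-vv^T-QEQ$ on $\mathcal W^\perp$. Define

$$\begin{aligned}D&=I+E+c_\eta I,\\ \Sigma_0&=Q-vv^T-QEQ-c_\eta Q,\\ \Sigma_k&=a_kP-PEP-c_\eta P+PE\Omega^+EP.\end{aligned}\tag{2}$$

Suppose $\|\eta\|_\infty\le1/4$. By Weyl's inequality, $|c_\eta|\le1/4$, $D\succeq I/2$ and $\Sigma_k\succeq P/2$. Moreover, $\Sigma_0$ has rank $p-d-1$, with nonzero eigenvalues at least $1/2$. Since $\Delta\Delta^T\succeq(\Sigma_1-\bar\Sigma)^2\succeq P/4$, the parameter lies in $\mathcal Q$. Adding the three lines gives

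$$S_k(\eta)=(I+PE\Omega^+)\big(\Omega+(a_k+1)P\big)(I+PE\Omega^+)^T.\tag{3}$$

If $4\eta$ is the indicator of a connected component, then $PEQ=0$ by (1). Hence $S_k(\eta)=S_k(0)$, while the two noise matrices differ. $\square$

A generic proper subspace $\mathcal W$ has a complete graph. Thus two groups, each with one generic factor, identify every $\Sigma_0$ orthogonal to those factors, up to rank $p-2$. When the noise is known to be $\sigma^2I$, the proof of (a) does not need connectivity. In particular, the condition $2(r_0+r_k)<p$ in Theorem 1.1 of Hu (2023) can be dropped.

## 2 Guarantee for the Calibration Algorithm

From now on, $|V_k|=n/K$ and $2\le d\le p/2$. Fix $\kappa\ge10$. Let $\mathcal Q(P)$ consist of the members of $\mathcal Q$ with projection $P$ and

$$\max_k\|S_k\|\le\kappa,\qquad\lambda_d(\Delta\Delta^T)\ge\kappa^{-2},\qquad\lambda_{r_0}(\Sigma_0)\ge\kappa^{-1}.$$

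Let $\mathcal P(P)=\mathcal P\cap\mathcal Q(P)$. Implicit constants depend only on $K$ and $\kappa$ unless stated otherwise. We use three losses:

$$\begin{aligned}\mathrm{Err}_D&=\operatorname{osc}(\operatorname{diag}(\hat D-D))\wedge1,\\ \mathrm{Err}_\Sigma&=\max\Big\{\|\hat D-D\|,\ \max_{0\le k\le K}\|\hat\Sigma_k-\Sigma_k\|\Big\}\wedge1,\\ \mathrm{Err}_U&=\|\hat U_0\hat U_0^T-U_0U_0^T\|.\end{aligned}$$

The first is the largest error in a difference of two noise variances. The last equals $\|\sin\Theta(\hat U_0,U_0)\|$ when the ranks agree.

**Algorithm 1** (Calibration). The inputs are the data and $\kappa$.

1. Split each group into three parts of size $\lfloor n/(3K)\rfloor$. From part $a$, form the uncentered sample covariances $\hat S_k^{(a)}$ and the corresponding matrix $\hat\Delta^{(a)}$. Put $\hat S=K^{-1}\sum_k\hat S_k^{(3)}$.
2. Let $F$ collect the right singular vectors of $\hat\Delta^{(1)}$ with singular values above $1/(2\kappa)$. Let $\hat P$ project onto $C(\hat\Delta^{(2)}F)$, and put $\hat Q=I-\hat P$.
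3. Let $\hat\delta$ be the minimum-norm minimizer of $\|\hat Q(\hat S-\operatorname{Diag}(\delta))\hat P\|_F$ over $\delta\in\mathbb R^p$.
4. Set $\hat D=\operatorname{Diag}(\hat\delta)+\hat cI$, where $\hat c=\min_k\lambda_p(\hat S_k^{(3)}-\operatorname{Diag}(\hat\delta))$.
5. Set $\hat\Sigma_0=\hat Q(\hat S-\hat D)\hat Q$ and $\hat\Sigma_k=\hat P(\hat S_k^{(3)}-\hat D)\hat P$. Let $\hat U_0$ collect the eigenvectors of $\hat\Sigma_0$ with eigenvalues above $1/(2\kappa)$.

In the rest of this section, $\mathcal G(P)$ is connected. Its random walk has transition matrix $M_{ij}=P_{ij}^2/\ell_i$. Let $t_{\rm cov}$ be the expected time to visit every vertex from the worst starting point. Let $t_{\rm mix}$ be the least $t$ such that any two rows of $M^t$ are within total variation distance $1/2$. Define

$$\tau=\frac{t_{\rm cov}}d,\qquad\beta=\max_{j\in[p]}\frac{d+\log j}{\ell_{(j)}},\qquad b=t_{\rm mix}^2\,\beta.$$

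**Theorem 2.1** (Guarantee for Algorithm 1)**.** *If $\mathcal G(P)$ is connected, then for all $n$ and uniformly over $\mathcal Q(P)$,*

$$\mathbb E\,\mathrm{Err}_D\lesssim\sqrt{\frac\tau n}+\frac bn,\qquad\mathbb E\,\mathrm{Err}_\Sigma+\mathbb E\,\mathrm{Err}_U\lesssim\sqrt{\frac{p+\tau}n}+\frac bn.$$

The cover time enters through the Gaussian free field $g\sim\mathcal N(0,L^+)$. The variance of $g_i-g_j$ is the effective resistance $R_{ij}=(e_i-e_j)^TL^+(e_i-e_j)$. Let $\gamma_1,\gamma_2$ be Talagrand's functionals of the metric space $([p],\sqrt R)$.

Ding, Lee and Peres (2012, Theorem 1.9) proved that, on any connected weighted graph, $t_{\rm cov}$ is within universal constants of $\gamma_2^2$ times the total weight. Here the total weight is $\sum_{i,j}P_{ij}^2=d$. With the majorizing measure theorem, this gives

$$\sqrt\tau\asymp\gamma_2\asymp\mathbb E\operatorname{osc}(g).\tag{4}$$

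We need two lemmas.

**Lemma 2.2.** *If $|(Lx)_i|\le a\ell_i$ for all $i$, then $\operatorname{osc}(x)\le4at_{\rm mix}$. Moreover,*

$$p\le\beta,\qquad\tau\lesssim t_{\rm mix}^2\max_j\frac{\log(1+j)}{\ell_{(j)}}\lesssim b.\tag{5}$$

*Proof of Lemma 2.2.* The hypothesis says that $\|(I-M)x\|_\infty\le a$. For $t=t_{\rm mix}$, telescoping gives $\|x-M^tx\|_\infty\le at$. Also $\operatorname{osc}(M^tx)\le\operatorname{osc}(x)/2$. These two bounds prove the first claim.

Apply that claim to $g$. The variable $(Lg)_i/\ell_i$ is centered Gaussian with variance $L_{ii}/\ell_i^2\le1/\ell_i$. A union bound with weight $j^{-2}$ on the $j$-th smallest leverage gives

$$\mathbb E\max_i|(Lg)_i|/\ell_i\lesssim\max_j\sqrt{\log(1+j)/\ell_{(j)}}.$$

The bound on $\tau$ now follows from (4). Finally, $\ell_{(1)}\le d/p$ gives $p\le\beta$. $\square$

Let $W\in\mathbb R^{p\times d}$ be an orthonormal basis of $\mathcal W$. For a matrix $A$ with $p$ rows, define the leverage-weighted norm

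$$\|A\|_\ell=\max\Big\{\|A\|,\ \max_i\|e_i^TA\|/\sqrt{\ell_i}\Big\}.$$

Then $\|W\|_\ell=\|P\|_\ell=1$, and

$$\|AB\|_\ell\le\|A\|_\ell\|B\|,\qquad|(AB^T)_{ii}|\le\ell_i\|A\|_\ell\|B\|_\ell.\tag{6}$$

**Lemma 2.3.** *Let $n\ge\max(p,3K)$, and let $G=\hat S_k^{(a)}-S_k$ for some $k$ and $a$. Then $\mathbb E\|G\|^2\lesssim p/n$. For fixed $A_1\in\mathbb R^{p\times p}$ and $A_2\in\mathbb R^{p\times d}$ of operator norm at most one,*

$$\mathbb E\|A_1GA_2\|_\ell^2\lesssim\frac\beta n,\qquad\mathbb E\operatorname{osc}\big(L^+\operatorname{diag}(QA_1GA_2W^T)\big)\lesssim\sqrt{\frac\tau n}.$$

*Proof of Lemma 2.3.* Put $\psi(u)=\sqrt{u/n}+u/n$. By the Hanson–Wright inequality (Vershynin, 2018), for every fixed matrix $H$,

$$\mathbb P\big(|\langle H,G\rangle|>C_0\|H\|_F\,\psi(u)\big)\le2e^{-u}.\tag{7}$$

Apply (7) to rank-one matrices $H$ built from $1/4$-nets of the unit spheres in $\mathbb R^p$ and $\mathbb R^d$. Outside an event of probability $O(e^{-u})$, we obtain $\|G\|\lesssim\psi(p+u)$. Simultaneously for all $j$, the row of $A_1GA_2$ with the $j$-th smallest leverage has norm $\lesssim\psi(d+2\log j+u)$. For $1\le q\lesssim n$, we have $\psi(q+u)\lesssim(1+u)\sqrt{q/n}$. Integrating in $u$ and using $p\le\beta$ proves the first two bounds.

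For the last bound, let $h=L^+\operatorname{diag}(QA_1GA_2W^T)$ and $y=L^+(e_i-e_j)$. Then

$$h_i-h_j=\langle H,G\rangle,\qquad H=A_1^TQ\operatorname{Diag}(y)WA_2^T.$$

By (1), $\|H\|_F^2\le y^TLy=R_{ij}$. Hence $\mathbb P(|h_i-h_j|>C_0\sqrt{R_{ij}}\,\psi(u))\le2e^{-u}$. For increments with such tails, generic chaining (Talagrand, 2014, Theorem 2.2.23) gives

$$\mathbb E\operatorname{osc}(h)\lesssim\gamma_2/\sqrt n+\gamma_1/n.$$

On $p$ points, $\gamma_1\lesssim\log p\cdot\max_{i,j}\sqrt{R_{ij}}\lesssim\gamma_2\log p$. Since $\log p\le\sqrt n$, (4) completes the proof. $\square$

*Proof of Theorem 2.1.* The losses are at most one. We may therefore assume $n\ge3Kb$ and discard events of probability $O(b/n)$. Write $G_k^{(a)}=\hat S_k^{(a)}-S_k$.

First, we describe $\hat P$. By Lemma 2.3 and Markov's inequality, $\|\hat\Delta^{(1)}-\Delta\|\le1/(4\kappa)$ except with probability $O(p/n)$. Condition on a first part of the sample for which this holds. Then $F$ has exactly $d$ columns, and $\Delta F=WB$ with $\|B^{-1}\|\le2\kappa$. Thus $\hat P$ projects onto the columns of

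$$X=\hat\Delta^{(2)}FB^{-1}=W+Z,\qquad Z=\sum_kG_k^{(2)}F_k,$$

where the $p\times d$ matrices $F_k$ are fixed and $\|F_k\|\lesssim1$.

Let $N=\Sigma_0+\bar\Sigma$ and $N_1=W^TNW$. Orthogonality gives $NW=WN_1$. Define

$$\Xi=NZ-ZN_1+(\hat S-\bar S)X,\qquad h=L^+\operatorname{diag}(Q\Xi W^T),\qquad\rho=\max\{\|Z\|_\ell,\|\Xi\|_\ell\}.$$

Both $Z$ and $\Xi$ are sums of $O(K)$ terms covered by Lemma 2.3. For the terms $G_k^{(3)}X$, condition also on the second part of the sample and use $\mathbb E\|X\|^2\lesssim1$. We obtain

$$\mathbb E\rho^2\lesssim\beta/n,\qquad\mathbb E\operatorname{osc}(h)\lesssim\sqrt{\tau/n}.\tag{8}$$

In particular, we may restrict to the event $t_{\rm mix}\rho\le c_0$, for a small constant $c_0$.

Next, we linearize the least squares step. On this event $X$ has full column rank. Put $\tilde X=X(X^TX)^{-1}$, so that $\hat P=X\tilde X^T=\tilde XX^T$. We have $\|(X^TX)^{-1}-I\|\lesssim\|Z\|$ and $\hat P-P=(\tilde X-W)X^T+WZ^T$. By (6),

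$$\|\tilde X-W\|_\ell\lesssim\rho,\qquad\|\hat P-P\|_\ell\lesssim\rho,\qquad\|\hat P-P\|\lesssim\|Z\|.\tag{9}$$

It follows that $\|\hat Q\Xi\|_\ell\le\|\Xi\|_\ell+\|\hat P\|_\ell\|\Xi\|\lesssim\rho$. Since $(\hat S-D)X=XN_1+\Xi$ and $\hat QX=0$,

$$\hat Q(\hat S-D)\hat P=\hat Q\Xi\tilde X^T=Q\Xi W^T-(\hat P-P)\Xi W^T+\hat Q\Xi(\tilde X-W)^T.\tag{10}$$

Let $x=\hat\delta-\operatorname{diag}(D)$, and let $\hat L$ be the Laplacian of $\mathcal G(\hat P)$. By (1), the normal equations of Step 3 read

$$\hat Lx=\operatorname{diag}(\hat Q(\hat S-D)\hat P).$$

Since $\operatorname{tr}(Q\Xi W^T)=0$, we also have $Lh=\operatorname{diag}(Q\Xi W^T)$. Therefore (6), (9) and (10) give $|(\hat Lx-Lh)_i|\lesssim\rho^2\ell_i$. By Cauchy–Schwarz and (9),

$$|((\hat L-L)x)_i|\le\operatorname{osc}(x)\sum_j|\hat P_{ij}^2-P_{ij}^2|\lesssim\rho\,\ell_i\operatorname{osc}(x).$$

Applying Lemma 2.2 to $x-h$ yields $\operatorname{osc}(x-h)\lesssim t_{\rm mix}(\rho^2+\rho\operatorname{osc}(x))$. For small $c_0$, the last term can be absorbed, so

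$$\operatorname{osc}(x)\lesssim\operatorname{osc}(h)+t_{\rm mix}\rho^2.$$

Together with (8), this proves the bound on $\mathrm{Err}_D$.

Finally, we recover the components. Let $\zeta=\max_k\|G_k^{(3)}\|$. Weyl's inequality and $\min_k\lambda_p(\Sigma_0+\Sigma_k)=0$ give

$$-\max_ix_i-\zeta\le\hat c\le-\min_ix_i+\zeta.$$

Hence $\|\hat D-D\|\le\operatorname{osc}(x)+\zeta$. By Step 5 and (9), $\mathrm{Err}_\Sigma\lesssim\operatorname{osc}(x)+\zeta+\|Z\|$, and the last two terms have expectation $O(\sqrt{p/n})$.

If $\|\hat\Sigma_0-\Sigma_0\|<1/(2\kappa)$, thresholding selects exactly $r_0$ eigenvectors, and the Davis–Kahan theorem gives

$$\mathrm{Err}_U\le2\kappa\,\mathrm{Err}_\Sigma.\tag{11}$$

Otherwise (11) holds trivially. $\square$

## 3 Lower Bounds

In this section, the infimum is over all estimators, including those that know $P$.

We use the following form of Fano's method (Tsybakov, 2009, Theorem 2.5). Suppose that $m+1\ge3$ hypotheses are pairwise $\varepsilon$-separated, and that each has Kullback–Leibler divergence at most $(\log m)/16$ from the first. Then the minimax risk is $\gtrsim\varepsilon$. For two hypotheses, divergence at most $1/2$ suffices. Recall also that $\mathrm{KL}(\mathcal N(0,S),\mathcal N(0,S'))\lesssim\|S-S'\|_F^2$ when both spectra lie in $[1/2,\kappa]$.

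**Theorem 3.1** (Necessity of the cover time)**.** *Let $\mathcal G(P)$ be connected.*

*(a) If $n\ge p$, then $\inf\sup_{\mathcal Q(P)}\mathbb E\,\mathrm{Err}_D\gtrsim\sqrt{\tau/n}\wedge1$.*

*(b) If $\max_i\ell_i\le1/3$, then $\inf\sup_{\mathcal Q(P)}\mathbb E\,\mathrm{Err}_U\gtrsim\sqrt{\tau/(n\log p)}\wedge1$ for all $n$.*

*Proof of Theorem 3.1.* Formula (3) defines Gaussian distributions for every $\eta$. When $\|\eta\|_\infty\le1/4$, it gives $\|S_k\|<5$, so the parameter (2) belongs to $\mathcal Q(P)$.

For (a), the minimax risk is nonincreasing in $n$, so we may assume $n\ge C_1\tau$ for a large constant $C_1$. By (3), in group $k$,

$$QY_i\sim\mathcal N(0,\Omega),\qquad PY_i\mid QY_i\sim\mathcal N\big(PE\Omega^+QY_i,\ (a_k+1)P\big).$$

Given the vectors $QY_i$, this is a Gaussian linear model in $\eta$. Its information form is at most

$$\sum_i\|PE\Omega^+Y_i\|^2\le\eta^TL\eta\ \Big\|\sum_i\Omega^+Y_iY_i^T\Omega^+\Big\|.$$

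The last norm depends only on the $QY_i$. Since $n\ge p$, it is $O(n)$ with probability at least $0.9$.

Put the prior $\eta=g/\sqrt n$ on $\mathbf 1^\perp$. On the preceding event, the posterior is Gaussian with precision at most $C_2nL$. It is therefore the law of $g/\sqrt{C_2n}$ plus an independent Gaussian vector.

Let $\mu$ be the median of $\operatorname{osc}(g)$. Anderson's (1955) inequality states that translating a symmetric convex set cannot increase its centered Gaussian measure. Hence any estimator $\hat\eta$ satisfies

$$\mathbb P\big(\operatorname{osc}(\hat\eta-\eta)>\mu/\sqrt{C_2n}\big)\ge0.9\cdot\tfrac12.$$

Gaussian concentration gives $\mathbb E\operatorname{osc}(g)\le\mu+O(\max_{i,j}\sqrt{R_{ij}})$. Also $\mu\gtrsim\max_{i,j}\sqrt{R_{ij}}$, because $\operatorname{osc}(g)\ge|g_i-g_j|$. Thus $\mu\gtrsim\sqrt\tau$ by (4).

Since $\|g\|_\infty\le\operatorname{osc}(g)$, the prior probability of $\|\eta\|_\infty>1/4$ is at most $0.05$ for large $C_1$. So for some admissible $\eta$, the error is $\gtrsim\sqrt{\tau/n}$ with probability at least $0.4$. Taking $\hat\eta=\operatorname{diag}(\hat D)$ proves (a), because $\operatorname{diag}(D)-\eta$ is a constant vector.

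For (b), choose $i,j$ maximizing $R_{ij}$. Let $\eta=\varepsilon L^+(e_i-e_j)/R_{ij}$ with $\varepsilon\le1/4$. The maximum principle gives $\|\eta\|_\infty\le\operatorname{osc}(\eta)=\varepsilon$, and $\eta^TL\eta=\varepsilon^2/R_{ij}$.

Let $\nu\pm\omega/2$ be the extreme eigenvalues of $QEQ$ on $\mathcal W^\perp$, with orthonormal eigenvectors $v_\pm$. Clearly $\omega\le\varepsilon$. At a coordinate $q$ maximizing $|\eta_q-\nu|$,

$$\frac\omega2\ge|(Q(E-\nu I)Q)_{qq}|\ge|\eta_q-\nu|\Big(Q_{qq}^2-\sum_{l\ne q}Q_{ql}^2\Big)=|\eta_q-\nu|\,Q_{qq}(2Q_{qq}-1)\ge\frac\varepsilon9.$$

Use $v=(v_++v_-)/\sqrt2$ in (2), and compare the parameters at $0$ and $\eta$. The plane spanned by $v_\pm$ is invariant under both versions of $\Sigma_0$, and contains their null vectors in $\mathcal W^\perp$. A $2\times2$ computation shows that these null vectors form an angle $\phi$ with $\tan2\phi=\omega$. The shared subspaces are therefore separated by $\sin\phi\gtrsim\varepsilon$.

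By (1) and (3), $\|S_k(\eta)-S_k(0)\|_F\le3\|PEQ\|_F=3\varepsilon/\sqrt{R_{ij}}$. Take $\varepsilon$ to be a small multiple of $\sqrt{R_{ij}/n}\wedge1$. The two-point bound proves (b), since $\tau\lesssim R_{ij}\log p$ by (4). $\square$

The next bound holds inside Hu's space. Define $T=\max_{2\le j\le p}(\log j)/\ell_{(j)}$, which may be infinite.

**Theorem 3.2** (Lower bound under the intersection condition)**.** *For every $P$ and all $n$,*

$$\inf\sup_{\mathcal P(P)}\mathbb E\,\mathrm{Err}_U\gtrsim\sqrt{\frac{p+T}n}\wedge1,$$

*and the same bound holds for $\mathrm{Err}_\Sigma$. Under the restriction $r_0=1$, both bounds hold with $1/\ell_{(2)}$ in place of $T$.*

*Proof of Theorem 3.2.* Any estimator of $\Sigma_0$ can be symmetrized and thresholded to satisfy (11), so it suffices to treat $\mathrm{Err}_U$. Fix a unit vector $w\in\mathcal W$. Take $\Sigma_1=ww^T$ and $\Sigma_k=P-ww^T$ for $k\ge2$. The intersection condition holds, and $\Delta\Delta^T\succeq P/4$.

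First, we obtain the term $p$. Fix a unit vector $v\in\mathcal W^\perp$. The unit ball of $\mathcal W^\perp\cap v^\perp$ contains a $1/3$-separated set of at least $3^{p-d-1}$ points $z$. Take

$$D=I,\qquad\Sigma_0=(v+\varepsilon z)(v+\varepsilon z)^T,\qquad\varepsilon\le1.$$

The separation is $\gtrsim\varepsilon$, and the divergences are $O(n\varepsilon^2)$. Since $p-d-1\ge p/4$, Fano's method gives the bound $\sqrt{p/n}\wedge1$.

Next, fix $j\ge2$ and let $T_j=(\log j)/\ell_{(j)}$. By the first step, we may assume $T_j\ge8p$. Put $s=\lfloor\sqrt j\rfloor$, so that $\sqrt j\le2s\le j$. Relabel the coordinates so that $1,\dots,2s$ have the smallest leverages. Their sum is at most $2s\ell_{(j)}\le1/4$. Hence

$$\tfrac34\|x\|^2\le\|Qx\|^2\le\|x\|^2\qquad\text{for }x\text{ supported on }[2s].\tag{12}$$

For $\theta\in[-1/2,1/2]^s$, define

$$u_a=\exp(\theta_a/2)\,e_{2a-1}+\exp(-\theta_a/2)\,e_{2a},\qquad\Gamma_\theta=\sum_{a\le s}u_au_a^T,$$

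$$\Sigma_0=Q\Gamma_\theta Q,\qquad D=3I-\operatorname{Diag}(\operatorname{diag}\Gamma_\theta).$$

By (12), $\Sigma_0$ has rank $s$. Its nonzero eigenvalues and the noise variances all lie in $[1,3]$, so these parameters belong to $\mathcal P(P)$.

Use the $2s+1$ hypotheses $\theta\in\{0,\pm\varepsilon e_1,\dots,\pm\varepsilon e_s\}$. Between any two of them, some $u_a$ turns by an angle $\gtrsim\varepsilon$ within its own coordinate plane. By (12), the shared subspaces are separated by $\gtrsim\varepsilon$.

The off-diagonal part of $\Gamma_\theta$ does not depend on $\theta$. Thus $E=\Gamma_\theta-\Gamma_0$ is diagonal, with at most two nonzero entries, each of size $O(\varepsilon)$. Every $S_k$ changes by $QEQ-E=-PE-QEP$, whose squared Frobenius norm is $O(\varepsilon^2\ell_{(j)})$. The divergences are therefore $O(n\varepsilon^2\log(2s)/T_j)$.

Fano's method gives the bound $\sqrt{T_j/n}\wedge1$. Maximize over $j$, or take $j=2$ to keep $r_0=1$. $\square$

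**Corollary 3.3** (Minimax rates)**.** *Let $\mathcal G(P)$ be connected and $n\ge p+b^2/\tau$. Then*

$$\inf\sup_{\mathcal Q(P)}\mathbb E\,\mathrm{Err}_D\asymp\sqrt{\frac{t_{\rm cov}}{dn}},\qquad\inf\sup_{\mathcal Q(P)}\mathbb E\,\mathrm{Err}_\Sigma\asymp\sqrt{\frac{p+t_{\rm cov}/d}n}.$$

*If $t_{\rm mix}$ and $\ell_{(2)}/\ell_{(1)}$ are bounded, the second rate is also minimax for $\mathrm{Err}_U$ and $\mathrm{Err}_\Sigma$ over $\mathcal P(P)$, with constants depending on these bounds.*

*Proof of Corollary 3.3.* The condition on $n$ gives $b/n\le\sqrt{\tau/n}$, and (5) gives $n\gtrsim p+\tau$. Combine Theorems 2.1, 3.1(a) and 3.2, using $\mathrm{Err}_D\le2\,\mathrm{Err}_\Sigma$. Under the additional assumptions, (5) gives $\tau\lesssim T$. $\square$

Leverages alone do not determine the rate on $\mathcal Q(P)$. For example, let $d=2$, and let the rows of $W$ be $\sqrt{2/p}\,(\cos\phi_i,\sin\phi_i)$. Give a quarter of the angles each of the values $0$, $\varepsilon$, $\pi/2$ and $\pi/2+\varepsilon$. All leverages equal $2/p$. However, the total edge weight between the first two classes and the last two is $\frac12\sin^2\varepsilon$, so $\tau\gtrsim\varepsilon^{-2}$.

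## 4 Random Group-Specific Subspaces

For a typical $\mathcal W$, the bounds match on Hu's space at every sample size.

**Theorem 4.1** (Minimax rate for a random span)**.** *Fix $\alpha\in(0,1)$. Let $p\ge p_0(\alpha)$ and $2\le d\le p/4$, and let $\mathcal W$ be uniform among the $d$-dimensional subspaces of $\mathbb R^p$. With probability at least $1-\alpha$ over $\mathcal W$, for all $n$,*

$$\inf\sup_{\mathcal P(P)}\mathbb E\,\mathrm{Err}_U\ \asymp\ \inf\sup_{\mathcal P(P)}\mathbb E\,\mathrm{Err}_\Sigma\ \asymp\ \sqrt{\frac{p^{1+2/d}}n}\wedge1.$$

*The constants depend only on $K,\kappa,\alpha$, and Algorithm 1 attains the rate. For bounded $d$, the lower bound already holds with $r_0=1$.*

*Proof of Theorem 4.1.* By Theorem 2.1 and (5), the risks of Algorithm 1 are $\lesssim\sqrt{b/n}\wedge1$. In view of Theorem 3.2, it suffices to prove that each of

$$t_{\rm mix}\lesssim1,\qquad\beta\lesssim p^{1+2/d},\qquad p+T\gtrsim p^{1+2/d}$$

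holds with probability at least $1-\alpha/3$.

First, we bound $t_{\rm mix}$. Fix $i\ne i'$. Concentration on the sphere gives $\ell_i,\ell_{i'}\le1/3$ except with probability $O(e^{-cp})$, for a universal $c>0$. Let $x,y\in\mathbb R^{p-2}$ be the unit vectors $Pe_i/\sqrt{\ell_i}$ and $Pe_{i'}/\sqrt{\ell_{i'}}$ with coordinates $i,i'$ deleted. Since $P_{ii'}^2\le\ell_i\ell_{i'}$, both have squared norm at least $1-\ell_i-\ell_{i'}\ge1/3$.

Apply an independent uniform rotation $O$ to the remaining $p-2$ coordinates. This preserves the law of $P$, leaves $\ell_i,\ell_{i'}$ unchanged, and sends $(x,y)$ to $(Ox,Oy)$. The function $f(O)=\sum_j|(Ox)_j(Oy)_j|$ is $2$-Lipschitz in Frobenius norm. For a standard Gaussian vector $z$,

$$\mathbb E_Of=\mathbb E_z|\langle z,x\rangle\langle z,y\rangle|\ge\frac2\pi\|x\|\|y\|\ge\frac2{3\pi}>\frac15.$$

By concentration on the rotation group (Vershynin, 2018, Section 5.2), $f\ge1/5$ except with probability $O(e^{-cp})$. A union bound gives $\sum_j\sqrt{M_{ij}M_{i'j}}\ge1/5$ for all pairs $i,i'$. Any two rows of $M$ are then within total variation distance $\sqrt{24/25}$. The largest such distance is submultiplicative under matrix products, so $t_{\rm mix}\lesssim1$.

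Next, we bound $\beta$. For $u>0$, we have $\mathbb P(\ell_i\le ud/p)\le(eu)^{d/2}$ (Dasgupta and Gupta, 2003, Lemma 2.2). Markov's inequality for the number of small leverages gives

$$\mathbb P\big(\ell_{(j)}\le a\,j^{1/d}\,d\,p^{-1-2/d}\big)\le(ea)^{d/2}j^{-1/2}.$$

Sum over $j=1,2,4,\dots$ and choose $a=a(\alpha)$ small. By monotonicity, $\ell_{(j)}\gtrsim j^{1/d}d\,p^{-1-2/d}$ for all $j$, with the required probability. Since $d+\log j\le d\,j^{1/d}$, the bound on $\beta$ follows.

Finally, we bound $p+T$ from below. Let $A=A(\alpha)\ge2e^2$ be large, and put $u=Ap^{-2/d}$. If $u>1$, then $p\gtrsim p^{1+2/d}$, and there is nothing to prove.

Otherwise, generate $\mathcal W$ from a $p\times d$ standard Gaussian matrix with rows $z_i$. Its smallest singular value is at least $\sqrt p/4$ except with probability $e^{-p/32}$. On that event, $\ell_i\le16\|z_i\|^2/p$. Integrating the chi-square density gives

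$$\mathbb P(\|z_i\|^2\le ud)\ge\frac{e^{-ud/2}(ud/2)^{d/2}}{\Gamma(d/2+1)}\ge(u/e)^{d/2}.$$

The number $j$ of such rows is binomial, with mean at least $(A/e)^{d/2}\ge2e^{d/2}$. By Chebyshev's inequality, $j\ge e^{d/2}>2$ except with probability $4e/A$. In that case $\ell_{(j)}\le16ud/p$, and

$$T\ge\frac{d/2}{16ud/p}\gtrsim p^{1+2/d}.$$

We also have $1/\ell_{(2)}\gtrsim p^{1+2/d}/d$, which proves the statement about $r_0=1$. $\square$

Thus, with two random group-specific directions, estimating an arbitrary shared subspace to small constant error takes order $p^2$ samples. The usual rate $\sqrt{p/n}$ of homoskedastic PCA is recovered exactly when $d\gtrsim\log p$.

## 5 Related Work and Extensions

**Heteroskedastic PCA**

HeteroPCA (Zhang et al., 2018) requires the largest leverage of the loading space to be below a small constant. Zhou and Chen (2025) remove its condition number restriction but retain incoherence. Saunderson et al. (2012) guarantee exact recovery when all leverages are below $1/2$. For generic loadings, one covariance matrix identifies its noise below the Ledermann bound (Bekker and ten Berge, 1997), which is $p-\Theta(\sqrt p)$. With two groups, Theorems 1.1 and 2.1 need neither incoherence nor a rank bound for $U_0$.

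When the signal and noise levels are of constant order, the bound conjectured in Section 3 of Hu (2023) is $\sqrt{p/n}$. The instances in Theorem 3.2 have such levels. Hence, for a random $\mathcal W$ with $d=o(\log p)$, no estimator achieves that bound uniformly in $U_0$. This does not contradict the conjecture for incoherent $U_0$.

**Shared subspace estimation**

Orthogonal shared and specific components also appear in personalized PCA (Shi and Al Kontar, 2024). The risk bounds of Yang and Ma (2025) and Song et al. (2026), and the asymptotics of Yoon et al. (2026), assume isotropic noise. Multi-study factor analysis (De Vito et al., 2019) allows diagonal noise under a counting restriction within each study. We know of no earlier work that uses the orthogonality of the components to identify the noise.

**Calibration and electrical networks**

Cancelling a common noise covariance by differencing goes back at least to Paulraj and Kailath (1986). The fact that only scalar diagonal matrices preserve an indecomposable subspace underlies blind gain calibration (Balzano and Nowak, 2007; Li et al., 2015). There the subspace is known, whereas here it is estimated. Effective resistances describe entrywise errors in other estimation problems, for example in Chen et al. (2024). The equivalence (4) is due to Ding, Lee and Peres (2012).

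**Remaining questions**

Our bounds do not track $K$, the signal strengths, or the effective dimension of Zhang et al. (2018). They also use exact orthogonality and a noise matrix common to all groups. We have not shown that the term $b/n$ is optimal for general graphs. Finally, Theorems 1.1(b) and 3.1 concern the larger space $\mathcal Q$. On $\mathcal P$, the rank deficiency of the $\Sigma_k$ within $\mathcal W$ can carry further information about $D$, and the exact rate for slowly mixing graphs remains open.
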